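# Transition Matrix Estimation in Subsampled High Dimensional Time Series: The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the transition matrix $A$ of a sparse high dimensional Gaussian vector autoregression can be estimated when only every $k$-th state is recorded. We assume a bound $\|A-cI\|_2\le r$ that rules out aliasing. In fixed dimension, $T$ observations then give errors of order $T^{-1/2}$. We prove that this rate is impossible in high dimensions, for every $k\ge2$ and every such $r>0$, even when each series has at most $\log T$ parents. The minimax rate is $T^{-\alpha/2+o(1)}$ with $0<\alpha<1$. It is the same for the induced $\ell_1$ norm, the entrywise maximum norm, and one prescribed entry. We identify $\alpha$ exactly through a boundary value problem on the unit disc with $k$ holes. The upper bound uses Yule–Walker equations that combine logarithmically many lags. A linear program based on them attains a polynomial rate for every $k$, and the optimal exponent for $k=2,3$.

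## 1. Introduction

Vector autoregressive (VAR) models are a standard way to learn which of many time series drive which others. In brain imaging, genomics and economics, the system often evolves faster than it is measured, and a model fitted at the measurement rate can report the wrong network (Seth et al., 2013; Gong et al., 2015).

Consider a stationary process in $\mathbb R^d$,
$$X_{t+1}=A^{\mathsf T}X_t+Z_t,\qquad Z_t\overset{\text{i.i.d.}}{\sim}N_d(0,\Psi),\tag{1.1}$$
where $A$ and $\Psi$ are unknown and each column of $A$ has at most $s$ nonzero entries. For a known integer $k$, we observe only
$$Y_t=X_{kt},\qquad t=1,\dots,T.\tag{1.2}$$
The goal is to estimate $A$ when $d\gg T$.

For $k=1$, Han & Liu (2013) turned the Yule–Walker equation into a linear program and proved error bounds proportional to $\sqrt{\log d/T}$. Related guarantees appear in Loh & Wainwright (2012), Han et al. (2015), Basu & Michailidis (2015), and Kock & Callot (2015). Missing observations have also been studied (Dalle & De Castro, 2025; Ruwanpathirana et al., 2026). When entries are missing at random, however, some consecutive pairs remain available, whereas (1.2) contains none.

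For $k\ge2$, the classical obstacle is aliasing: different matrices can have the same $k$-th power (Palm & Nijman, 1984; see Phillips, 1973, for continuous time). Gong et al. (2015) and Tank et al. (2019) obtain identifiability from non-Gaussian noise, in fixed dimension. We know of no high dimensional minimax theory for (1.2).

One would expect that, once aliasing is excluded, it suffices to estimate the sparse matrix $A^k$ and take its root. We show that no method recovers the usual rate. Suppose that $\|A-cI\|_2\le r$, where $r<c\sin(\pi/k)$ and $c+r<1$. For $\log T\le s\le T^{o(1)}$ and $T^{10}\le d\le\exp(T^{o(1)})$, the best achievable errors are
$$\|\widehat A-A\|_1=T^{-\alpha/2+o(1)}\qquad\text{and}\qquad\|\widehat A-A\|_{\max}=T^{-\alpha/2+o(1)},$$
where $\alpha=\alpha(k,c,r)\in(0,1)$ is defined in (2.4). For example, take $k=2$, $c=0.5$ and $r=0.4$. Discarding every other observation then slows the rate from about $T^{-1/2}$ to worse than $T^{-0.17}$. Han & Liu emphasized the spectral norm, which enters their bound as a multiplicative factor. Under subsampling, the spectral norm constraint determines the exponent.

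The cause is approximate aliasing. A large network contains directions that cannot be located from $T$ observations, and these act as latent variables. Their spectrum avoids the aliased frequencies, yet they can imitate an aliased oscillation to within sampling error. The largest oscillation they can imitate is governed by analytic continuation.

Several tools have precedents. Higher-lag Yule–Walker equations were used for mixed-frequency data by Chen & Zadrozny (1998). Duality between estimators and hard pairs goes back to Donoho & Liu (1991), and complex analysis yields polynomial rates in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). Hiding a confounder in a random direction is familiar in regression (Cai & Guo, 2017; Bradic et al., 2022). Our sparsification step follows Maurey's sampling idea.

Section 2 specifies the model and the exponent. Section 3 gives the estimator, Section 4 states the results, and Section 5 proves them. Section 6 concludes.

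## 2. Background

We write $\|\cdot\|_q$ for vector $\ell_q$ norms and their induced matrix norms, so $\|A\|_1$ is the largest absolute column sum. The symbols $\|\cdot\|_0$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\mathsf F}$ denote the number of nonzero entries, the largest absolute entry, and the Frobenius norm. For a polynomial $\varphi$, $\|\varphi\|_1$ is the sum of the moduli of its coefficients.

Throughout, $k\ge2$ and $c,r,\kappa$ are fixed, with
$$0<r<c\sin(\pi/k),\qquad \rho:=c+r<1,\qquad \kappa>1/(1-\rho^2).$$
Constants $C$ may depend on these numbers and on the chosen exponents, but not on $s,d,T$. The parameter space is
$$\mathcal P(s)=\Big\{(A,\Psi):\ \max_i\|Ae_i\|_0\le s,\ \ \|A-cI\|_2\le r,\ \ \kappa^{-1}I\preceq\Psi\preceq\kappa I\Big\}.$$
With $\Sigma=\operatorname{Cov}(X_t)$, the observed autocovariances are
$$\mathbb E\,Y_tY_{t+n}^{\mathsf T}=\Sigma A^{kn},\qquad n\ge0.\tag{2.1}$$
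Since $\|A\|_2\le\rho$, the spectral density of (1.1) shows that the covariance matrix of any finite set of distinct variables $X_{t,i}$ has eigenvalues in
$$\big[\,1/(4\kappa),\ \kappa/(1-\rho)^2\,\big].\tag{2.2}$$

Let $\zeta=e^{2\pi\mathrm i/k}$. The next proposition shows that $A$ is identifiable.

**Proposition 2.1.** *If $\|A-cI\|_2\le r$ and $\|A'-cI\|_2\le r$, then, in both the spectral and Frobenius norms,*
$$\|A'^k-A^k\|\ge\big(2c\sin(\pi/k)-2r\big)^{k-1}\|A'-A\|.$$

*Proof.* Let $\mathcal L$ be left multiplication by $A'$ and $\mathcal R$ right multiplication by $A$. These operators commute, so
$$A'^k-A^k=\prod_{l=1}^{k-1}(\mathcal L-\zeta^l\mathcal R)\,[A'-A].$$
The $l$-th factor is within $2r$ of multiplication by $c(1-\zeta^l)$, whose modulus is at least $2c\sin(\pi/k)$. ∎

The restriction on $r$ is sharp. At $r=c\sin(\pi/k)$, the planar rotations through $\pm\pi/k$, scaled by $c\cos(\pi/k)$, both lie in the ball and have the same $k$-th power.

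We now define the exponent. Let $\mathbb D$ be the open unit disc. For $0\le l<k$, let $D_l$ be the closed disc of radius $r$ about $\zeta^lc$. These discs are disjoint and lie in $\mathbb D$. Von Neumann's inequality states that $\|g(M)\|_2\le\sup_{\mathbb D}|g|$ for every polynomial $g$ and contraction $M$. It gives
$$\|g(\zeta^lA)\|_2\le\sup_{D_l}|g|.\tag{2.3}$$

Put $\Omega=\mathbb D\setminus\bigcup_lD_l$. For $a=(a_1,\dots,a_{k-1})\in[0,1]^{k-1}$, set $a_0=0$. Let $U_a$ be the continuous function on $\overline{\mathbb D}$ that is harmonic in $\Omega$, equals $a_l$ on $D_l$, and equals $1$ on the unit circle. By reflection, $U_a|_\Omega$ is smooth up to the boundary. Let $\partial_\nu$ be the normal derivative pointing into $\Omega$, and put
$$\tau_l(a)=\min_{\partial D_l}\partial_\nu U_a .$$
Call $a$ *admissible* if $\tau_l(a)\ge0$ for all $l\ge1$, and *strictly admissible* if these inequalities are strict. We always have $\tau_0(a)\ge0$, because $U_a\ge0$. The distributional Laplacian of $U_a$ is $\partial_\nu U_a$ times arc length on the circles $\partial D_l$. Hence $a$ is admissible exactly when $U_a$ is subharmonic in $\mathbb D$. Define
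$$\alpha=\max\Big\{\min_{1\le l<k}a_l:\ a\text{ is admissible}\Big\}.\tag{2.4}$$

Let $\omega$ and $\omega_l$ be the harmonic measures in $\Omega$ of the unit circle and of $\partial D_l$. If every coordinate of $a$ equals $\beta$, then $U_a=\beta+(1-\beta)\omega-\beta\omega_0$. Restricting (2.4) to constant vectors therefore gives
$$\alpha_0=\min_{\partial D_1\cup\dots\cup\partial D_{k-1}}\frac{\partial_\nu\omega}{\partial_\nu\omega+\partial_\nu\omega_0}.\tag{2.5}$$

**Lemma 2.2.**

1. *We have $0<\alpha_0\le\alpha<1$, and $\alpha=\alpha_0$ for $k=2,3$.*
2. *For $0<\beta<\alpha$, some strictly admissible $a$ has $\min_{l\ge1}a_l\ge\beta$. If $\beta<\alpha_0$, it can be taken constant.*
3. *For $\beta>\alpha$, some $a$ has $\min_{l\ge1}a_l<\beta$ and $\tau_l(a)<0$ for every $l\ge1$.*

*Proof.* We have $U_a=\omega+\sum_la_l\omega_l$. By Hopf's lemma, $\partial_\nu\omega>0$ on $\partial D_l$, and $\partial_\nu\omega_q>0$ there for $q\ne l$. Thus $\alpha_0>0$, and raising $a_q$ cannot lower $\tau_l$ when $q\ne l$.

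It follows that the compact set of admissible vectors is closed under coordinatewise maxima. It therefore has a largest element $a^*$, and $\alpha=\min_{l\ge1}a_l^*$. Each $a_l^*$ is below $1$, since $a_l^*=1$ would give $\tau_l(a^*)<0$ by Hopf's lemma. Also $\tau_l(a^*)=0$, since otherwise $a^*_l$ could be raised. Reflection in the real axis gives $a_l^*=a_{k-l}^*$, so $a^*$ is constant for $k\le3$.

Finally, $U_{ta}=tU_a+(1-t)\omega$. Taking $t$ slightly below $1$ proves part 2. Taking $a=a^*$ and $t$ slightly above $1$ proves part 3. ∎

## 3. Methods and Algorithms

Let $\lambda=\sqrt{\log d/T}$, and define the sample autocovariances
$$S_n=\frac1{T-n}\sum_{t=1}^{T-n}Y_tY_{t+n}^{\mathsf T}.$$
To estimate column $i$, we treat $u_j=A^je_i$, $1\le j<k$, as separate unknowns and put $u_0=e_i$. For any polynomial $\psi(z)=\sum_t\psi_tz^t$,
$$\sum_{n\ge0}\sum_{j=0}^{k-1}\psi_{kn+j}\,\Sigma A^{kn}u_j=\Sigma\,\psi(A)e_i.\tag{3.1}$$
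The left side is linear in the unknowns and involves only the autocovariances (2.1). The right side is nearly zero if $\psi$ is small on $D_0$. To make the resulting equations informative, we use one polynomial to detect each aliased disc.

**Lemma 3.1.** *Let $a$ be strictly admissible. There are $\gamma,C>0$ such that, for all $0<\lambda<1/e$ and $1\le l<k$, some complex polynomial $\varphi_l$ of degree at most $C\log(1/\lambda)$ satisfies*
$$\|\varphi_l\|_1\le C\lambda^{a_l-1},\qquad \sup_{D_q}\big|\varphi_l-\mathbb 1\{q=l\}\big|\le C\lambda^{a_l-a_q+\gamma}\quad(0\le q<k).\tag{3.2}$$

The conditions (3.2) are convex, involve $O(\log T)$ unknowns, and do not depend on the data.

Write $\psi_l(z)=z^{k-1}\varphi_l(z)=\sum_t\psi_{l,t}z^t$. For each $i$, with $u_0=e_i$, we solve
$$\begin{aligned}
&\min_{u_1,\dots,u_{k-1}\in\mathbb R^d}\ \sum_{j=1}^{k-1}\|u_j\|_1\\
&\text{subject to}\quad\Big\|\sum_{n\ge0}\sum_{j=0}^{k-1}\psi_{l,kn+j}\,S_nu_j\Big\|_\infty\le C_0\,s^{k/2}\lambda^{a_l},\qquad 1\le l<k,
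\end{aligned}\tag{3.3}$$
and take the minimizing $u_1$ as column $i$ of $\widehat A$. The constraint is imposed on real and imaginary parts separately, so (3.3) is a linear program with $O(kd)$ variables and constraints. For $k=2$ it has the form of Han & Liu's program, with two combinations of the $S_n$ replacing their two covariance matrices.

The *restricted version* of (3.3) adds the constraints $\|u_j\|_0\le s^j$. It can be solved by enumerating supports. In either version, we return a zero column if the program is infeasible.

## 4. Theoretical Properties

### 4.1. Main Results

**Theorem 4.1 (Upper bound).** *Let $0<\beta<\alpha$, and choose $a$ as in Lemma 2.2(2). There are constants $C_0,C$ such that the following holds whenever $d\ge T\ge C\log d$ and $(A,\Psi)\in\mathcal P(s)$. With probability at least $1-d^{-1}$, the restricted version of (3.3) satisfies*
$$\|\widehat A-A\|_{\max}\le\|\widehat A-A\|_1\le Cs^{2k}\Big(\frac{\log d}{T}\Big)^{\beta/2}.$$
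*If $\beta<\alpha_0$ and $a$ is constant, the linear program (3.3) satisfies the same bound.*

**Theorem 4.2 (Lower bound).** *Let $\beta>\alpha$, $s\ge\log T$ and $d\ge T^{10}$. As $T\to\infty$,*
$$\inf_{\widehat A_{12}}\ \sup_{(A,\Psi)\in\mathcal P(s)}\mathbb P\big(|\widehat A_{12}-A_{12}|\ge T^{-\beta/2}\big)\ge\frac12-o(1),$$
*where the infimum is over all estimators based on $Y_1,\dots,Y_T$.*

Define the minimax error as the infimum of the errors that an estimator can guarantee with probability $3/4$, uniformly over $\mathcal P(s)$. Letting $\beta$ approach $\alpha$ from each side gives the exact exponent.

**Corollary 4.3.** *Suppose $\log T\le s\le T^{o(1)}$ and $T^{10}\le d\le\exp(T^{o(1)})$. The minimax error is $T^{-\alpha/2+o(1)}$ for $\|\cdot\|_1$, for $\|\cdot\|_{\max}$, and for the single entry $A_{12}$. For $k=2,3$, the exponent is given by (2.5), and linear programming attains every smaller exponent.*

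Thresholding $\widehat A$ just above the bound in Theorem 4.1 gives no false edges and recovers the sign of every entry larger than twice the threshold. The proof of Theorem 4.2 shows that, for $\beta>\alpha$, an entry can exceed $T^{-\beta/2}$ in size while its sign remains undetectable.

**Remark 4.4.** The exponent depends strongly on the spectral constraint.

As $r\to0$, we have $\omega\to1$ and $\omega_0\to0$ uniformly on a fixed small circle about $\zeta^lc$, $l\ge1$. Both functions vanish on $\partial D_l$, so the maximum principle gives $\omega_0\le o(1)\,\omega$ inside that circle. Hence $\alpha\ge\alpha_0\to1$.

In the other direction, let $W$ be the harmonic measure of the unit circle in $\mathbb D\setminus D_0$. Explicitly, $W=1-\log|\phi|/\log r_0$, where $\phi$ is an automorphism of $\mathbb D$ taking $D_0$ to $\{|z|\le r_0\}$. For admissible $a$, subharmonicity gives $U_a\le W$, so $\alpha\le\min_{D_1}W$. If $c+c\sin(\pi/k)<1$, this shows that $\alpha\to0$ as $r$ approaches the aliasing threshold. For $k=2$, $c=0.5$ and $r=0.4$, it gives $\alpha\le W(-0.1)<0.34$.

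### 4.2. When the Usual Rate Survives

The slower rate concerns individual entries and columns, and it requires nodes that influence many others. Joint row and column sparsity, advocated for fully observed models by Krampe & Paparoditis (2020), excludes such nodes.

**Proposition 4.5.** *Let $d\ge T\ge C\log d$, and let $\widetilde A$ minimize $\|S_0M^k-S_1\|_{\max}$ over the transition matrices $M$ allowed in $\mathcal P(s)$. With probability at least $1-d^{-1}$,*
$$d^{-1/2}\|\widetilde A-A\|_{\mathsf F}\le Cs^k\lambda.$$
*If $A$ and the candidates $M$ also have at most $s$ nonzero entries per row, then $\|\widetilde A-A\|_2\le Cs^{3k/2}\lambda$.*

## 5. Proofs

### 5.1. Proof of Lemma 3.1

We use the following case of Hörmander (1990, Theorem 4.4.2). If $V$ is bounded and subharmonic on $\mathbb D$ and $G\in L^2(\mathbb D)$, then $\bar\partial h=G$ has a solution with
$$\int_{\mathbb D}|h|^2e^{-V}\le4\int_{\mathbb D}|G|^2e^{-V}.$$

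Since $\tau_l(a)>0$, we have $U_a>a_l$ on a thin open annulus surrounding $D_l$. Choose a smooth $f$ that equals $1$ near $D_l$, vanishes beyond the annulus, and has gradient supported in a compact part of the annulus. On that support, $U_a\ge a_l+2\gamma$ for some $\gamma>0$, which we take common to all $l$. In particular, $a_l+2\gamma\le1$.

Put $n=\log(1/\lambda)$ and apply the theorem with $V=2nU_a$ and $G=\bar\partial f$. Then $g=f-h$ is holomorphic in $\mathbb D$, and
$$\|he^{-nU_a}\|_{L^2}\le C\lambda^{a_l+2\gamma}.$$
The function $h$ is holomorphic in a fixed neighborhood of each $D_q$, and $U_a$ is Lipschitz. The mean value inequality on discs of radius proportional to $1/n$ gives
$$\sup_{D_q}\big|g-\mathbb 1\{q=l\}\big|=\sup_{D_q}|h|\le Cn\,\lambda^{a_l-a_q+2\gamma}.$$

Since $U_a\le1$, we also have $\|g\|_{L^2}\le C\lambda^{a_l+2\gamma-1}$. The $j$-th Taylor coefficient of $g$ is at most $\sqrt{j+1}\,\|g\|_{L^2}$ in modulus. Let $\varphi_l$ be the Taylor polynomial whose degree is a sufficiently large multiple of $n$. Then $|g-\varphi_l|\le C\lambda^2$ on $\{|z|\le\rho\}$, and $\|\varphi_l\|_1\le Cn^{3/2}\lambda^{a_l+2\gamma-1}$. As $n^{3/2}\lambda^\gamma$ is bounded, (3.2) follows. ∎

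### 5.2. Proofs of Theorem 4.1 and Proposition 4.5

By polarization, an entry of $S_n$ is a difference of two normalized squared norms of Gaussian vectors. By (2.2), their covariance matrices have bounded spectral norm. Lemma 1 of Laurent & Massart (2000) and a union bound over at most $d^3$ entries and lags show that
$$\max_{0\le n\le T/2}\|S_n-\Sigma A^{kn}\|_{\max}\le C\lambda\tag{5.1}$$
with probability at least $1-d^{-1}$. We work on this event.

*Proof of Theorem 4.1.* Fix a column $i$. The vector $A^je_i$ has at most $s^j$ nonzero entries and $\ell_1$ norm at most $s^{j/2}$. By (3.2) and (5.1), replacing $S_n$ by $\Sigma A^{kn}$ changes the $l$-th constraint of (3.3) by at most $C\lambda^{a_l}\max_j\|u_j\|_1$. By (2.3) and (3.2),
$$\|\Sigma\psi_l(A)e_i\|_2\le C\lambda^{a_l}.$$
Thus (3.1) shows that the true vectors are feasible in both versions when $C_0$ is large. A minimizer therefore satisfies $\sum_{j\ge1}\|u_j\|_1\le ks^{k/2}$.

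Let $\delta_j=u_j-A^je_i$, so $\delta_0=0$. Subtracting the constraints gives
$$\Big\|\Sigma\sum_{n,j}\psi_{l,kn+j}A^{kn}\delta_j\Big\|_\infty\le Cs^{k/2}\lambda^{a_l}.\tag{5.2}$$

Decompose the error into the components
$$v_q=\frac1k\sum_{j=0}^{k-1}(\zeta^qA)^{k-1-j}\delta_j,\qquad0\le q<k.$$
Summing over roots of unity gives the two identities
$$\sum_{n,j}\psi_{l,kn+j}A^{kn}\delta_j=\sum_q\varphi_l(\zeta^qA)v_q,\qquad A^{k-1-j}\delta_j=\sum_q\zeta^{q(j+1)}v_q.\tag{5.3}$$
The second identity at $j=0$ yields $\|v_0\|_2\le\sum_{q\ge1}\|v_q\|_2$. Since $\|A^{-1}\|_2\le1/(c-r)$, it also yields
$$\sum_j\|\delta_j\|_2\le C\max_{q\ge1}\|v_q\|_2.\tag{5.4}$$

Let $R=\max_{q\ge1}\lambda^{-a_q}\|v_q\|_2$, attained at $q=l$. We may assume $R>0$. By (2.3) and (3.2),
$$\Big\|\sum_q\varphi_l(\zeta^qA)v_q-v_l\Big\|_2\le C\lambda^{a_l+\gamma}R.$$
Take the Hermitian inner product of $v_l$ with the vector in (5.2), and use (2.2):
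$$\|v_l\|_2^2\le Cs^{k/2}\lambda^{a_l}\|v_l\|_1+C\lambda^{a_l+\gamma}R\,\|v_l\|_2.$$
Divide by $\lambda^{a_l}\|v_l\|_2$. For small $\lambda$ the last term can be absorbed, leaving
$$R\le Cs^{k/2}\,\|v_l\|_1/\|v_l\|_2.\tag{5.5}$$

In the restricted version, $v_l$ has at most $2ks^{k-1}$ nonzero entries, so $R\le Cs^k$. Then (5.4) gives $\|\delta_1\|_1\le\sqrt{2s}\,\|\delta_1\|_2\le Cs^{k+1/2}\lambda^\beta$.

In the linear program, the true vectors have at most $ks^{k-1}$ nonzero entries in total. Minimality implies that the $\ell_1$ error off their support is at most the $\ell_1$ error on it. Because $a$ is constant, $v_l$ has the largest norm among $v_1,\dots,v_{k-1}$. Hence
$$\sum_j\|\delta_j\|_1\le Cs^{k/2}\sum_j\|\delta_j\|_2\le Cs^{k/2}\|v_l\|_2.$$
Since $\|A\|_1\le\sqrt s$, it follows that $\|v_l\|_1\le Cs^k\|v_l\|_2$. Now (5.5) gives $R\le Cs^{3k/2}$, and so $\|\delta_1\|_1\le Cs^{2k}\lambda^\beta$. Both bounds hold for all columns on the event (5.1). ∎

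*Proof of Proposition 4.5.* Let $E=\widetilde A^k-A^k$. Its columns have at most $2s^k$ nonzero entries and $\ell_1$ norm at most $2s^{k/2}$. Minimality and (5.1) give $\|\Sigma E\|_{\max}\le Cs^{k/2}\lambda$. Pairing each column of $\Sigma E$ with that of $E$ gives $\|Ee_i\|_2\le Cs^k\lambda$. Under row sparsity, Cauchy–Schwarz also gives $\|E\|_2\le\sqrt{2s^k}\max_i\|Ee_i\|_2$. Apply Proposition 2.1. ∎

### 5.3. Tools for the Lower Bound

Fix $\beta>\alpha$ and take $a$ from Lemma 2.2(3). The next lemma is a converse to Lemma 3.1. Let $D_l'$ be the closed disc concentric with $D_l$ and of radius $r/2$.

**Lemma 5.1.** *There is $\gamma>0$ such that, for every polynomial $g$, every $0<\lambda<1$ and every $l\ge1$,*
$$\lambda^{a_l}\sup_{D_l'}|g|\le\lambda^\gamma\max\Big\{\lambda\sup_{\mathbb D}|g|,\ \max_{0\le q<k}\lambda^{a_q}\sup_{D_q}|g|\Big\}.$$

*Proof.* Normalize the maximum to $1$. The subharmonic function $u=\log|g|/\log(1/\lambda)$ then satisfies $u\le U_a$ on $\overline{\mathbb D}$, by the maximum principle.

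Since $\tau_l(a)<0$, there is a small open disc $O$, centered on $\partial D_l$, with $U_a<a_l$ on $\overline O\setminus D_l$. On the boundary of $\operatorname{int}(D_l)\cup O$ we thus have $U_a\le a_l$, with strict inequality on an arc. The harmonic extension of these boundary values is at most $a_l-\gamma$ on $D_l'$, for some $\gamma>0$ independent of $g$ and $\lambda$. It dominates $u$. ∎

We also use three standard facts about total variation distance (TV).

**(G1)** If $\Gamma,\Gamma'\succeq\eta I$, then $\mathrm{TV}(N(0,\Gamma),N(0,\Gamma'))\le\|\Gamma-\Gamma'\|_{\mathsf F}/\eta$. This follows from the Gaussian formula for symmetrized relative entropy and Pinsker's inequality.

**(G2)** If $\mu,\mu'$ are independent copies of a random vector, then
$$4\,\mathrm{TV}\big(\mathbb E\,N(\mu,\Gamma),\,N(0,\Gamma)\big)^2\le\mathbb E\exp(\mu^{\mathsf T}\Gamma^{-1}\mu')-1.$$

**(G3)** If $E,E'$ are independent copies of a random symmetric matrix with $\|E\|_2<1$, then
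$$4\,\mathrm{TV}\big(\mathbb E\,N(0,I+E),\,N(0,I)\big)^2\le\mathbb E\det(I-EE')^{-1/2}-1.$$

In (G2) and (G3), the right side is the chi-square divergence of the mixture from the reference law.

### 5.4. Two Small Systems with Latent Coordinates

From now on $\lambda=T^{-1/2}$, $T$ is large, and we work with $B=A^{\mathsf T}$. Set
$$b=\lceil\sqrt{\log T}\rceil,\quad L=\Big\lceil\frac{9\log T}{\log b}\Big\rceil,\quad m=\lceil\log^2T\rceil,\quad r'=r\Big(1-\frac1m\Big),\quad \epsilon=\frac{(r'/2)^{L+1}}{m^2}.$$
Since $L=o(\log T)$, both $C^L$ and $1/\epsilon$ are $T^{o(1)}$.

The state consists of $y=(y_0,\dots,y_L)$ and a real vector $x$ with coordinates
$$x_{l,\theta,j},\qquad0\le l<k,\quad\theta\in\{1,\mathrm i\},\quad0\le j\le m.$$
Call all coordinates of $y$ *visible*, and also those $x_{l,\theta,j}$ with $l\ge1$ and $j\le2L+1$. Call the others *latent*. The total dimension is $M=O(m)$.

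Let $J_n$ be the matrix indexed by $0,\dots,n$ with $c$ on the diagonal, $r'$ on the superdiagonal, and zeros elsewhere. On the $x$ coordinates, let $F$ and $\widetilde F$ be block diagonal, with $(l,\theta)$ blocks $J_m$ and $\zeta^lJ_m$ respectively. Thus $\widetilde F^k=F^k$.

Let $w$ have entry $\theta\epsilon\lambda^{a_l}$ at $(l,\theta,0)$ and zeros elsewhere. Put $P(z)=(z-c)/r'$, and let $Q$ have rows $w^{\mathsf T}P(\widetilde F)^j$ for $0\le j\le L$. Comparing rows gives
$$Q\widetilde F-J_LQ=r'e_Lw^{\mathsf T}P(\widetilde F)^{L+1}.\tag{5.6}$$
Define
$$\Delta=\operatorname{Re}(J_LQ-QF),\qquad B^\pm=\begin{pmatrix}J_L&\pm\Delta\\0&F\end{pmatrix}.$$
By (5.6), $\Delta=\operatorname{Re}\big[Q(\widetilde F-F)-r'e_Lw^{\mathsf T}P(\widetilde F)^{L+1}\big]$. These matrices have three properties.

**(a)** Since $\|P(\widetilde F)\|_2\le2/r'$, we have $\|\Delta\|_2\le C\sqrt L/m^2$. Hence $\|B^\pm-cI\|_2\le r-r/(2m)$.

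**(b)** Columns of $\Delta$ with $j>L+1$ vanish, and columns with $l=0$ vanish outside row $L$. The only visible coordinates that can have a latent parent are therefore $y_L$ and the visible $x_{l,\theta,2L+1}$. Latent coordinates have only latent parents.

**(c)** The coefficient of $x_{l,1,0}$ in the equation for $y_0$ is $\pm c\,\epsilon\lambda^{a_l}(\cos(2\pi l/k)-1)$. For the $l\ge1$ that minimizes $a_l$, its modulus exceeds $T^{-\beta/2}$.

**Lemma 5.2.** *There is $\Sigma=\operatorname{diag}(I,\Sigma_x)$, with $\|\Sigma-I\|_2=o(1)$, such that the following holds. For the two stationary systems with matrices $B^\pm$ and marginal covariance $\Sigma$, the laws of the visible coordinates at times $k,2k,\dots,Tk$ are at TV distance $o(1)$.*

The required noise covariances are $\Psi^\pm=\Sigma-B^\pm\Sigma(B^\pm)^{\mathsf T}$. Their eigenvalues lie in $[1-\rho^2-o(1),\,1+o(1)]\subset[\kappa^{-1},\kappa]$.

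*Proof.* For a real polynomial $\varphi$, put $g=P^{L+1}\varphi$ and
$$\Phi(\varphi)^{\mathsf T}=\operatorname{Re}\big[w^{\mathsf T}g(\widetilde F)\big].$$
The $(l,\theta,j)$ entry of $\Phi=\Phi(\varphi)$ is $\epsilon\lambda^{a_l}\operatorname{Re}(\theta g_{l,j})$, where $g_{l,j}$ is the $j$-th Taylor coefficient of $z\mapsto g(\zeta^l(c+r'z))$. We first show that the latent entries of $\Phi$ control its visible entries.

The choice of $\epsilon$ gives $\epsilon\sup_{\mathbb D}|g|\le\|\varphi\|_1$. Cauchy's estimate gives $|g_{l,j}|\le(r'/(1-c))^j\sup_{\mathbb D}|g|$. Using this for $j>m$, together with $r<1-c$ and $(r/r')^m\le4$, we obtain
$$\sup_{D_l}|g|\le\sum_j(r/r')^j|g_{l,j}|\le4\sum_{j\le m}|g_{l,j}|+\lambda\sup_{\mathbb D}|g|.$$
The two values of $\theta$ record the real and imaginary parts of $g_{l,j}$. Hence $\epsilon$ times the maximum in Lemma 5.1 is at most $4\|\Phi\|_1+\lambda\|\varphi\|_1$. Since also $|g_{l,j}|\le2^j\sup_{D_l'}|g|$, that lemma yields
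$$\|\Phi_{\rm vis}\|_1\le C4^L\lambda^\gamma\big(\|\Phi\|_1+\lambda\|\varphi\|_1\big).$$
As $4^L=T^{o(1)}$, we can absorb the visible entries on the right:
$$\|\Phi(\varphi)_{\rm vis}\|_1\le\lambda^{\gamma/2}\big(\|\Phi(\varphi)_{\rm lat}\|_1+\lambda\|\varphi\|_1\big).\tag{5.7}$$

Fix a visible coordinate $v$ of $x$. By (5.7), the linear functional
$$(\Phi(\varphi)_{\rm lat},\lambda\varphi)\longmapsto\Phi(\varphi)_v$$
has norm at most $\lambda^{\gamma/2}$ on a subspace of $\ell_1\oplus\ell_1$. Extend it by the Hahn–Banach theorem, represent the extension by an element of $\ell_\infty\oplus\ell_\infty$, and evaluate at $\varphi(z)=z^t$. This gives a real vector $h_v$, supported on the latent coordinates, with
$$\|h_v\|_\infty\le\lambda^{\gamma/2},\qquad\big|\Phi(z^t)^{\mathsf T}(e_v+h_v)\big|\le\lambda^{1+\gamma/2}\quad\text{for all }t\ge0.\tag{5.8}$$
Define $\Sigma_x=I+\sum_v(h_ve_v^{\mathsf T}+e_vh_v^{\mathsf T})$. Then $\|\Sigma_x-I\|_2\le2M\lambda^{\gamma/2}=o(1)$, and $\Sigma_xe_v=e_v+h_v$ for visible $v$.

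For $t\ge0$, the covariance between the states at times $t$ and $0$ is
$$(B^\pm)^t\Sigma=\begin{pmatrix}J_L^t&\pm R_t\Sigma_x\\0&F^t\Sigma_x\end{pmatrix},\qquad R_{t+1}=J_LR_t+\Delta F^t,\quad R_0=0.$$
By (5.6), the solution of this recursion is
$$R_t=\operatorname{Re}\big[Q(\widetilde F^t-F^t)\big]-r'\sum_{j=0}^{t-1}J_L^{t-1-j}e_L\,\Phi(z^j)^{\mathsf T}.$$
The first term is the aliased oscillation, and it vanishes whenever $k$ divides $t$. By (5.8), for every visible $v$,
$$\|R_{kn}\Sigma_xe_v\|_2\le\lambda^{1+\gamma/2}/(1-\rho).$$
The same norm is at most $2\rho^{kn}$. Use the first bound for $n\le m$ and the second for $n>m$. The covariance matrices $\Gamma^\pm$ of the sampled visible paths then satisfy
$$\|\Gamma^+-\Gamma^-\|_{\mathsf F}^2\le CTM\big(m\lambda^{2+\gamma}+\rho^{2m}\big)=o(1).$$
Now apply (2.2) and (G1). ∎

### 5.5. Proof of Theorem 4.2

We embed the two small systems in large sparse systems in which every coordinate is observed.

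**Step 1: The large system.** Put $N=b^L\in[T^9,bT^9]$ and $K=T^3$. Replace each coordinate $v$ by a block of $n_v$ nodes:

- For $y_j$, take $n_v=b^j$.
- For visible $x_{l,\theta,j}$, take $n_v=b^{\max(0,\,j-L-1)}$.
- For latent $v$, take $n_v=K$.

By (b), every visible block with a latent parent has size $N$. There are at most $MN\le T^{10}$ nodes. Any remaining coordinates of $\mathbb R^d$ are independent AR(1) processes with coefficient $c$ and unit noise variance. They carry no information, and we omit them.

For visible $v$, let $\iota_v:\mathbb R^{n_v}\to\mathbb R^N$ be the isometry that repeats each coordinate $N/n_v$ times consecutively and rescales. Independently draw $\sigma$ uniformly from $\{\pm K^{-1/2}\}^K$ and $\pi(1),\dots,\pi(N)$ uniformly from $\{1,\dots,K\}$. Let $\Pi\in\mathbb R^{N\times K}$ have a single nonzero entry in each row,
$$\Pi_{i,\pi(i)}=K\sigma_{\pi(i)}/\sqrt N.$$
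Write $E=B^\pm-cI$. Let $\mathbf B^\pm_{\sigma,\pi}-cI$ have $(v,v')$ block
$$\begin{cases}
E_{vv'}\,\iota_v^{\mathsf T}\iota_{v'}&\text{if $v,v'$ are visible},\\
E_{vv'}\,\Pi&\text{if $v$ is visible, $n_v=N$, and $v'$ is latent},\\
E_{vv'}\,I_K&\text{if $v,v'$ are latent},\\
0&\text{otherwise}.
\end{cases}$$

A row of $\iota_v^{\mathsf T}\iota_{v'}$ has $\max(1,n_{v'}/n_v)$ nonzero entries. By (b), each row of $\mathbf B^\pm_{\sigma,\pi}$ therefore has at most $1+b+2k(L+2)\le\log T$ nonzero entries.

The matrix $\Pi^{\mathsf T}\Pi$ is diagonal, and its diagonal entries have mean $1$ and variance at most $K/N$. By Chebyshev's inequality, the event
$$\mathcal G=\{\|\Pi^{\mathsf T}\Pi-I\|_2\le1/T\}$$
has probability at least $1-K^2T^2/N\ge1-1/T$. Let $\mathcal I$ be block diagonal, with blocks $\iota_v$ for visible $v$ and $\Pi$ for latent $v$. The matrices $\mathbf B^\pm_{\sigma,\pi}-cI$ and $\mathcal I^{\mathsf T}(E\otimes I_N)\mathcal I$ differ only in their latent blocks, by $E_{\rm lat,lat}\otimes(I-\Pi^{\mathsf T}\Pi)$. On $\mathcal G$, property (a) gives
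$$\|\mathbf B^\pm_{\sigma,\pi}-cI\|_2\le(1+2/T)\|E\|_2\le r.$$

Next consider the dense matrix $\overline{\mathbf B}^\pm_\sigma=\mathbb E_\pi\mathbf B^\pm_{\sigma,\pi}$, in which $\Pi$ is replaced by $N^{-1/2}\mathbf 1\sigma^{\mathsf T}$. Let $\mathcal H$ be spanned by one unit vector in each block: the positive constant vector in visible blocks, and $\sigma$ in latent blocks. The matrix $\overline{\mathbf B}^\pm_\sigma$ is an orthogonal direct sum of three parts. We define a noise covariance $\boldsymbol\Psi^\pm_\sigma$ as a direct sum over the same parts.

1. On $\mathcal H$, the matrix acts as $B^\pm$. We use noise covariance $\Psi^\pm$.
2. On the visible part of $\mathcal H^\perp$, its action does not depend on $\sigma$ or on the sign. This is because the visible coordinates read by $\Delta$ have blocks of size one. We use identity noise covariance.
3. On the latent part of $\mathcal H^\perp$, it acts as $K-1$ copies of the autonomous latent subsystem. We use $\Psi^\pm_{\rm lat,lat}\otimes(I-\sigma\sigma^{\mathsf T})$, which does not depend on the sign.

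All three parts have norm at most $\rho$, and $\kappa^{-1}I\preceq\boldsymbol\Psi^\pm_\sigma\preceq\kappa I$. We use this noise covariance for both the sparse and the dense system. On $\mathcal G$, the sparse system belongs to $\mathcal P(s)$.

**Step 2: The sparse system is indistinguishable from the dense one.** Fix $\sigma$ and the sign. First replace the stationary start by a start from zero at time $-T$. For the dense system, and for the sparse one on $\mathcal G$, this changes the covariance at time $0$ by at most $C\rho^{2T}$ in spectral norm. The dimension is at most $T^{10}$. By (G1) and the Markov property, the law of the subsequent path changes by $o(1)$ in TV.

The path up to time $kT$ is now in bijection with the residuals $X_{t+1}-\overline{\mathbf B}^\pm_\sigma X_t$. The latent nodes have the same law in both systems. Condition on their path. With probability $1-o(1)$, all its entries are at most $\log T$ in modulus, and we assume this.

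Conditionally, the visible residuals of the dense system are Gaussian, with a covariance $\Gamma\succeq\kappa^{-1}I$. In the sparse system their mean is shifted by a vector $\mu$, obtained by applying $\mathbf B^\pm_{\sigma,\pi}-\overline{\mathbf B}^\pm_\sigma$ to the latent path. Write $\mu=(\mu_1,\dots,\mu_N)$, where $\mu_i$ collects the shifts at node $i$ of the blocks of size $N$, over all times. All other shifts are zero.

The vector $\mu_i$ depends only on $\pi(i)$, has mean zero, and satisfies
$$\|\mu_i\|_2^2\le H/N,\qquad H:=CKTM\log^2T=T^{4+o(1)}.$$
For an independent copy $\mu'$, Hoeffding's lemma gives
$$\mathbb E_\mu\exp(\mu^{\mathsf T}\Gamma^{-1}\mu')\le\exp\Big(\frac H{2N}\|\Gamma^{-1}\mu'\|_2^2\Big)\le\exp\Big(\frac{\kappa^2H^2}{2N}\Big)=1+o(1).$$
By (G2), the mixture over $\pi$ is within $o(1)$ of the dense law, uniformly in $\sigma$. Conditioning $\pi$ on $\mathcal G$ changes the mixture by at most $1/T$.

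**Step 3: The latent nodes carry no information.** In the stationary dense system, the sampled data consist of three pieces:

- The normalized sums $V$ of the visible blocks. These have the law of the sampled visible path in Lemma 5.2.
- The remaining visible components. These are independent of everything else, and their law does not depend on $\sigma$ or on the sign.
- The sampled latent nodes $\Xi$. Their marginal law is that of $K$ independent copies of the latent subsystem, whatever $\sigma$ and the sign are.

Whiten $V$ and $\Xi$ separately. Their cross-covariance becomes $G\otimes\sigma^{\mathsf T}$, where $G$ is the whitened cross-covariance of the visible and latent sampled paths of the small system. It has at most $MT$ rows. By (2.2), $\|G\|_2\le1-\eta$ for a constant $\eta>0$.

We compare the mixture over $\sigma$ with the product of the marginal laws of $V$ and $\Xi$. For an independent copy $\sigma'$, the expectation in (G3) is
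$$\mathbb E\det\big(I-(\sigma^{\mathsf T}\sigma')\,GG^{\mathsf T}\big)^{-1}\le\mathbb E\exp\big(MT\,|\sigma^{\mathsf T}\sigma'|/\eta\big).$$
This tends to $1$, because $\sqrt K\,\sigma^{\mathsf T}\sigma'$ is sub-Gaussian with parameter $1$ and $MT/\sqrt K\to0$. For each sign, the mixture is thus within $o(1)$ of the law under which the three pieces are independent. By Lemma 5.2, these two product laws are within $o(1)$ of each other.

**Step 4: Conclusion.** We have constructed two priors on $\mathcal P(s)$ whose mixture laws for $(Y_1,\dots,Y_T)$ are at TV distance $o(1)$. The two coordinates in (c) have blocks of size one. Label them so that the coefficient in (c) is $A_{12}$. Then $A_{12}>T^{-\beta/2}$ under one prior, and $A_{12}<-T^{-\beta/2}$ under the other.

An estimate with error below $T^{-\beta/2}$ has the correct sign and so identifies the prior. The two error probabilities of any test sum to at least $1-o(1)$, which proves the theorem. ∎

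## 6. Conclusion

For subsampled high dimensional VAR models, identifiability does not restore the usual rate of convergence. We determined the exact minimax exponent for every subsampling factor and every radius of the spectral constraint below the aliasing threshold. We also showed that a linear program in the sample autocovariances attains a polynomial rate throughout this range.

Two questions remain open. First, for $k\ge4$ our estimator attaining $\alpha$ enumerates supports, and we prove only the exponent $\alpha_0$ in polynomial time. Second, the lower bound uses unknown correlated noise, $s\ge\log T$, and the unoptimized condition $d\ge T^{10}$. The rates for diagonal noise, bounded sparsity, or smaller dimension are not determined here.
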